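# Effective Resistance and the Regret of Greedy Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, instance by instance, the regret of greedy least squares in contextual bandits, in the worst case over Lipschitz model classes with at most $e^\lambda$ members. For two arms and contexts on a manifold, we turn the top-arm regions into a resistor network. The longest time for which the algorithm can underrate the top arm on a set is, up to constants, $\lambda$ times the effective resistance of that set. This yields upper and lower regret bounds that match up to one logarithm, with no margin, diversity or shape assumption. When the rewards cross transversally in intrinsic dimension $d$, the regret is $\widetilde\Theta\big(\lambda (T/\lambda)^{d/(2d+1)}\big)$. When they cross cubically, the exponent is $7/11$ in every dimension. For any number of arms on any separable metric space, we give a variational formula that is tight above the level $\sqrt{\lambda T}$. We also derive consequences for the topology of the top-arm regions and for infinitely many arms.

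## 1 Introduction

In a contextual bandit, a learner sees a context, pulls one of $K$ arms, and observes the reward of that arm alone. The simplest way to act is to fit a regression model and pull the arm that it ranks first.

Guan and Jiang (2018) pursued nearly this idea for Lipschitz rewards. Their finite-armed rule adds a context-independent bonus to a nearest-neighbor estimate, and their infinite-armed rule is exactly greedy. Their regret argument applies a uniform error bound to every arm. That bound is for samples that cover the context space, whereas an arm is mostly sampled where it is already believed to be good. Separately, they use a neighborhood graph to recover the connected components of the region where an arm is top.

These two topics are linked. Suppose a Lipschitz model picks the right arm on one part of a top-arm region and the wrong arm on another. Near the interface it must mispredict the arm that it actually pulls, so the data move the interface without any exploration. The question is how fast.

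We find that the answer is electrical. Cover the top-arm regions by cells whose radius is proportional to the local reward gap $\Delta$. Learning a cell $B$ takes about $1/(\Delta^2\mu(B))$ rounds, where $\mu$ is the context distribution. On the neighborhood graph of the cells, these waiting times combine as resistances do (Theorem 2). This determines the regret for two arms at all scales (Theorem 3) and gives explicit exponents on manifolds (Theorem 4). A variational form of the argument covers any number of arms with no assumption on dimension (Theorem 1).

Earlier rates for greedy bandits rest mainly on parametric models and diverse contexts. The general theory of Slivkins, Xu, and Zuo (2025) separates linear from sublinear regret for finite problems. With a continuum of contexts, polynomial rates appear between the two extremes, and we determine them.

Our lower bounds fix the instance and choose the model class. They hold for approximate minimization over a fixed class, and also for exact minimization over a class that varies with the sample size. For exact minimization over a fixed class, we prove only the upper bounds.

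## 2 Setup

Contexts are drawn i.i.d. from a Borel probability measure $\mu$ on a separable metric space $(\mathcal X,\rho)$. Integrals over $\mathcal X$ are against $\mu$. Pulling arm $i\in[K]$ at context $x$ returns $f_i(x)+\xi$. Let $f^*=\max_i f_i$, and let $\Delta$ be the difference between the two largest mean rewards.

**Assumption 1** (Lipschitz Rewards). Each $f_i:\mathcal X\to[0,1]$ is $L$-Lipschitz, where $L>0$.

**Assumption 2** (Sub-Gaussian Noise). The noise variables are i.i.d., independent of the contexts, and satisfy $\mathbb E e^{s\xi}\le e^{s^2/2}$ for all $s$.

For $\Lambda\ge L$, a *$\Lambda$-model* is a $K$-tuple of $\Lambda$-Lipschitz functions from $\mathcal X$ to $[-1,2]$. Fix a horizon $T$, a complexity $\lambda\ge32\log(4T)$ and an integer $M\ge\lambda$. Write $\ell=1+\log T$ and $n_t=KM+t-1$.

> **Algorithm 1: Greedy Least Squares**
> 1. Parameters: $M$, $\lambda$, and classes $\mathcal F_1,\dots,\mathcal F_T$.
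> 2. Warm up by pulling the arms in turn, $M$ times each.
> 3. For $t=1,\dots,T$:
>    - Choose $h^t\in\mathcal F_t$ whose total squared error on the $n_t$ observations so far is within $\lambda$ of the minimum.
>    - Observe $x$ and pull $\pi_t(x)=\arg\max_i h^t_i(x)$, breaking ties by index.

**Assumption 3** (Model Classes). Each $\mathcal F_t$ is fixed in advance, consists of at most $e^\lambda$ $\Lambda$-models, and contains a model within $\sqrt{\lambda/n_t}$ of $f$ in sup norm.

Since $\pi_t$ is chosen before the context is seen, the expected regret is
$$M\sum_i\int(f^*-f_i)+\sum_{t=1}^T\mathbb E\int (f^*-f_{\pi_t}).$$
For the fixed instance $(\mu,f)$, let $\mathfrak R(\Lambda)$ be its supremum over all classes satisfying Assumption 3 and all measurable rules for choosing $h^t$.

The natural benchmark is $\widetilde O(\sqrt{K\lambda T})$, which exploring algorithms attain for a finite class containing $f$ (Foster and Rakhlin 2020; Simchi-Levi and Xu 2022). For a net of all Lipschitz functions on a compact $d$-dimensional manifold, one takes $\lambda\asymp T^{d/(2+d)}$. Then $\sqrt{\lambda T}\asymp T^{(1+d)/(2+d)}$ is the rate of Guan and Jiang.

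Define
$$N_t(x,i)=M+\#\{s<t:\pi_s(x)=i\},\qquad Q_t(h)=\sum_i\int N_t(\cdot,i)\,(h_i-f_i)^2 .$$
The next two lemmas say that the algorithm is constrained by $Q_t(h^t)\lesssim\lambda$ and by nothing else.

**Lemma 1** (Least Squares). With probability at least $1-2Te^{-\lambda}$, we have $Q_t(h^t)\le40\lambda$ for all $t$.

*Proof.* Let $Y_t(h)$ be the total squared error of $h$ before round $t$, minus that of $f$. One observation contributes $y=z^2-2z\xi$, where $z\in[-2,2]$ is the error of $h$ at the observed context and arm. Averaging over $\xi$ gives
$$\mathbb E_\xi e^{-y/4}\le e^{-z^2/8}\le1-z^2/11,\qquad \mathbb E_\xi e^{y/4}\le e^{3z^2/8}\le1+z^2.\tag{1}$$
The conditional means of $z^2$ given the past sum to $Q_t(h)$. Hence $\mathbb E\exp(Q_t(h)/11-Y_t(h)/4)\le1$. With probability at least $1-e^{-\lambda}$, every $h\in\mathcal F_t$ therefore satisfies $Q_t(h)/11\le Y_t(h)/4+2\lambda$.

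The approximating model $h^\circ$ of Assumption 3 has $\mathbb Ee^{Y_t(h^\circ)/4}\le e^{3\lambda/8}$. So $Y_t(h^\circ)/4\le11\lambda/8$ with probability at least $1-e^{-\lambda}$. On both events, $Q_t(h^t)\le11(2+\frac{11}8+\frac14)\lambda\le40\lambda$. Take a union bound over $t$. ∎

Since $2T^2e^{-\lambda}\le1$, the failure event adds at most $\int(f^*-\min_if_i)\le 1$ to the expected regret.

**Lemma 2** (Feasible Schedules). Let $h^1,\dots,h^T$ be a deterministic sequence of $\Lambda$-models. Suppose that $Q_t(h^t)\le\lambda/16$ for every $t$ when the sequence is followed. Then Algorithm 1 can be made to follow it with probability at least $1/2$, in either of two ways:

(a) with any fixed class of at most $e^{\lambda/16}$ $\Lambda$-models that contains $f,h^1,\dots,h^T$;

(b) with exact minimization over $\mathcal F_t=\{h^t,\ f+\sqrt{\lambda/n_t}\}$.

*Proof.* Generate data by following the sequence unconditionally. By (1) and independence, $\mathbb Ee^{Y_t(h^t)/4}\le e^{\lambda/16}$. Thus $Y_t(h^t)<\lambda/2$ except with probability $e^{-\lambda/16}$.

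In (a), (1) and a union bound give $\min_hY_t(h)>-\lambda/2$ except with probability $e^{-\lambda/16}$. Then $h^t$ is eligible, and we use the rule that selects it whenever it is eligible.

In (b), the other model has $Y_t=\lambda-2\sqrt{\lambda/n_t}\sum\xi$. This exceeds $\lambda/2$ except with probability $e^{-\lambda/32}$, and then $h^t$ is the minimizer.

In each case the total failure probability is at most $2Te^{-\lambda/32}\le1/2$. ∎

## 3 Regret Analysis for the Greedy Strategy

The key object is the value $\max_ih^t_i$ that the model expects to earn. It is Lipschitz, and the data contradict it wherever it differs from the mean reward of every arm. We measure the cost of raising such a function slowly.

**Definition 1** (Sweep). A *$\Lambda$-sweep* is a family $(V_\theta)_{\theta\in(0,1)}$ of $\Lambda$-Lipschitz functions, nondecreasing in $\theta$, with $0\le V_\theta\le f^*$. Put $\delta_\theta=\min_i|V_\theta-f_i|$. Its *depth*, *size* and *energy* are
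$$W=\inf_\theta\int(f^*-V_\theta),\qquad S=\sup_\theta\int(f^*-V_\theta)^2,\qquad \mathcal E=\int\Big(\int_0^1\delta_\theta\,d\theta\Big)^2 .$$
With the convention $\lambda/0=\infty$, define
$$\Psi_\Lambda(\eta)=\sup\big\{W\min(T,\lambda/\mathcal E):\ \Lambda\text{-sweeps with }S\le\eta\big\}.$$

**Theorem 1** (Regret on Every Instance). Under Assumptions 1–3,
$$\mathfrak R(\Lambda)\le640K\ell^2\,\Psi_\Lambda\Big(\frac{160\lambda}M\Big)+60\sqrt{K\ell\lambda T}+KM,$$
$$\mathfrak R(3\Lambda)\ge2^{-12}\,\Psi_\Lambda\Big(\frac\lambda{128KM}\Big)-\sqrt{\lambda T}.$$

**Remark 1.** The constants do not depend on the space. The two sides agree after rescaling $\Lambda$ by $3$ and $M$ by $O(K)$, up to the factor $K\ell^2$, the benchmark and the cost of the warm-up. Theorem 5 shows that a constant factor in $M$ can change the order of the regret.

*Proof of the upper bound.* Work on the event of Lemma 1. Let $e_t=|h^t_{\pi_t}-f_{\pi_t}|$, and let $V^t$ be $\max_ih_i^t$ clipped to $[0,f^*]$. Then $V^t$ is $\Lambda$-Lipschitz and $|V^t-f_{\pi_t}|\le e_t$. Also $f^*-V^t$ is at most the error of $h^t$ on a top arm, so
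$$\int(f^*-V^t)^2\le40\lambda/M.\tag{2}$$

At every $x$ we have $\sum_t1/N_t(x,\pi_t(x))\le K\ell$. By Cauchy–Schwarz at that $x$,
$$\Big(\sum_{t\le\tau}e_t\Big)^2\le K\ell\sum_{t\le\tau}N_t(\cdot,\pi_t)\,e_t^2.$$
Integrating, the average $\bar e_\tau=\tau^{-1}\sum_{t\le\tau}e_t$ satisfies
$$\int\bar e_\tau^2\le\epsilon_\tau^2:=40K\ell\lambda/\tau.\tag{3}$$

Next we sort the history into a sweep. Fix $1\le\tau<T$. Let $U_\alpha(x)$ be the $\lceil\alpha\tau\rceil$-th smallest of $V^1(x),\dots,V^\tau(x)$. Order statistics preserve Lipschitz constants, so $V_\theta=U_{(1+\theta)/4}$ is a $\Lambda$-sweep.

- At least $\tau/4$ of the numbers $V^t(x)$ are at most $V_\theta(x)$. So (2) gives $S\le160\lambda/M$.
- Sorting permutes the values at each $x$, so $\int_0^1\delta_\theta\,d\theta\le4\bar e_\tau$. So (3) gives $\mathcal E\le16\epsilon_\tau^2$.

Writing $W_\tau$ for its depth and $\Psi=\Psi_\Lambda(160\lambda/M)$, we obtain
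$$\int(f^*-U_{1/2})\le W_\tau\le\Psi\max(1/T,\mathcal E/\lambda)\le640K\ell\,\Psi/\tau .$$

Finally, the next policy does almost as well as $U_{1/2}$. At each $x$, at least $\tau/2$ rounds $t\le\tau$ have $V^t\ge U_{1/2}$. For each such round,
$$f_{\pi_{\tau+1}}+e_{\tau+1}\ \ge\ h^{\tau+1}_{\pi_t}\ \ge\ U_{1/2}-e_t-|h^{\tau+1}_{\pi_t}-f_{\pi_t}| .$$
Averaging over these rounds gives
$$U_{1/2}-f_{\pi_{\tau+1}}\le e_{\tau+1}+2\bar e_\tau+\frac2\tau\sum_{t\le\tau}|h^{\tau+1}_{\pi_t}-f_{\pi_t}|.$$
The last term has integral at most $2\sqrt{Q_{\tau+1}(h^{\tau+1})/\tau}\le2\epsilon_\tau$. Therefore
$$\int(f^*-f_{\pi_{\tau+1}})\le W_\tau+4\epsilon_\tau+\int e_{\tau+1}.\tag{4}$$
Sum over $\tau$, using $\sum_\tau\epsilon_\tau\le2T\epsilon_T$ and $\sum_t\int e_t\le T\epsilon_T$. The result is at most $640K\ell^2\Psi+57\sqrt{K\ell\lambda T}$. The warm-up, the first round and the failure event add at most $KM+2$. ∎

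For the lower bound, we make the algorithm follow a given sweep.

**Lemma 3** (Slow Sweeps). Take a $\Lambda$-sweep with $S\le\lambda/(128KM)$. There are an integer $\tau\in[2^{-11}\min(T,\lambda/\mathcal E),\,T]$ and parameters $\theta_1\le\dots\le\theta_\tau$ with $\sum_t\int\delta_{\theta_t}\le\sqrt{\lambda T}$ such that the $3\Lambda$-models
$$h^t_i=V_{\theta_t}-|f_i-V_{\theta_t}|\quad(t\le\tau),\qquad h^t=f\quad(t>\tau)$$
satisfy the hypothesis of Lemma 2.

*Proof.* Let $\tau=\min(T,\lceil2^{-11}\lambda/\mathcal E\rceil)$. Either $\tau=1$ or $\tau\mathcal E\le2^{-10}\lambda$.

Draw $2\tau$ independent uniform parameters, and abbreviate $\delta_s=\delta_{\theta_s}$. For $s\ne t$ we have $\mathbb E\int\delta_s\delta_t=\mathcal E$, and also $\mathbb E\int\delta_s\le\sqrt{\mathcal E}$. By Markov's inequality, some draw satisfies both
$$\sum_{s\ne t}\int\delta_s\delta_t\le8\tau^2\mathcal E\qquad\text{and}\qquad\sum_s\int\delta_s\le4\tau\sqrt{\mathcal E}\le\sqrt{\lambda T}.$$
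When $\tau=1$, the last step uses $\mathcal E\le1$. At least $\tau$ indices $t$ have $\sum_{s\ne t}\int\delta_s\delta_t\le8\tau\mathcal E$. Keep $\tau$ of them and sort their parameters.

The model $h^t$ pulls an arm whose mean is nearest to $V_{\theta_t}$. Its absolute error on arm $i$ is $2(f_i-V_{\theta_t})^+$.

Let $s<t\le\tau$, and suppose this error is positive at $x$ for $j=\pi_s(x)$. Then $V_{\theta_s}\le V_{\theta_t}<f_j$ at $x$. Since $f_j$ is a nearest mean to $V_{\theta_s}$, it is also a nearest mean to $V_{\theta_t}$. The squared error is therefore $4\delta_t^2\le4\delta_s\delta_t$. Hence
$$Q_t(h^t)\le4KMS+4\sum_{s<t}\int\delta_s\delta_t\le\frac\lambda{32}+\frac\lambda{32},$$
where the sum is empty if $\tau=1$. ∎

*Proof of the lower bound in Theorem 1.* In Lemma 3 we have $f_{\pi_t}\le V_{\theta_t}+\delta_{\theta_t}$ for $t\le\tau$. So the schedule has regret at least $\tau W-\sqrt{\lambda T}$. Apply Lemma 2 and take the supremum over sweeps. ∎

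## 4 Top-Arm Identification and Effective Resistance

For two arms we can replace sweeps by a classical quantity and remove the additive term $\sqrt{\lambda T}$.

**Assumption 4** (Two Arms, Doubling Contexts). $K=2$, and $\mu(B(x,2r))\le C_0\,\mu(B(x,r))$ for all open balls.

This covers any compact smooth manifold with a density bounded above and below. In this section, $C\ge1$ denotes constants that depend only on $C_0$.

**Definition 2** (Network). Put $r(x)=\Delta(x)/(100\Lambda)$. Let $Z$ be a maximal subset of $\{\Delta>0\}$ in which distinct points satisfy $\rho(z,z')\ge\min(r(z),r(z'))$. For $z\in Z$, set
$$B_z=B(z,r(z)),\qquad w_z=\Delta(z)\,\mu(B_z),\qquad c_z=\Delta(z)^2\mu(B_z).$$
Join distinct nodes, written $z\sim z'$, if $\rho(z,z')\le4\max(r(z),r(z'))$. Give this edge conductance $c_z+c_{z'}$. For $A\subseteq Z$, write $w(A)$ and $c(A)$ for the sums of the weights, and $B_A=\bigcup_{z\in A}B_z$.

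**Definition 3** (Effective Resistance). For $\phi:Z\to[0,1]$, let
$$\mathcal D(\phi)=\sum_{\text{edges }\{z,z'\}}(c_z+c_{z'})(\phi_z-\phi_{z'})^2.$$
With $\inf\emptyset=\infty$, define
$$\frac1{\mathrm{Res}_\eta(A)}=\inf\big\{\mathcal D(\phi):\ \phi=1\text{ on }A,\ \ c(\{\phi\ne0\})\le\eta\big\}.$$

By Dirichlet's principle, this is the largest effective resistance between $A$ and a grounded set that contains all but $\eta$ of the weight $c$. The ground represents what the warm-up has already learned.

**Lemma 4** (Geometry of the Network).

(i) The balls $B_z$ cover $\{\Delta>0\}$. The ball $B(z,5r(z))$ contains all neighbors of $z$. On it the top arm is constant and $|\Delta-\Delta(z)|\le\Delta(z)/10$.

(ii) Each point lies in at most $C$ of the balls $B(z,5r(z))$. Degrees are at most $C$, and $c_{z'}\le Cc_z$ when $z'\sim z$.

(iii) For nonempty $A$, let $u_A=(\Delta-100\Lambda\operatorname{dist}(\cdot,B_A))^+$. Then $u_A$ vanishes on $B_z$ unless $z$ is in $A$ or adjacent to it. Moreover, $\int u_A^2\le Cc(A)$ and $w(A)/C\le\int_{B_A}\Delta\le Cw(A)$.

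*Proof.* Maximality gives the covering. The function $f_1-f_2$ is $2\Lambda$-Lipschitz, so $r$ is $\frac1{50}$-Lipschitz. On an edge, the smaller radius is thus at least $0.92$ times the larger. This proves (i).

The balls $B(z,r(z)/3)$ are disjoint. Indeed, if two meet and $r(z)\ge r(z')$, then $\rho(z,z')<2r(z)/3<r(z')$, which contradicts the separation. If $x\in B(z,5r(z))$, then $B(z,r(z)/3)$ lies in $B(x,7r(x))$, and doubling shows that it has at least a $1/C$ fraction of that ball's measure. This bounds the overlaps and the degrees. Doubling also gives $c_{z'}\le Cc_z$.

If $x\in B_z$ and $u_A(x)>0$, then some $z'\in A$ has
$$\rho(z,z')<r(z)+r(x)+r(z')\le4\max(r(z),r(z')).$$
The integral bounds now follow from (i) and (ii). ∎

Let $P_t$ be the set of nodes $z$ at which $h^t$ underestimates the top arm by at least $\Delta(z)/4$.

**Theorem 2** (Time to Identify the Top Arm). Under Assumptions 1–4, the following hold for every $A\subseteq Z$.

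(a) On the event of Lemma 1, $A\subseteq P_t$ implies $t\le1+C\lambda\,\mathrm{Res}_{C\lambda/M}(A)$.

(b) There is a version of Algorithm 1 with $303\Lambda$-models that, with probability at least $1/2$, has $A\subseteq P_t$ and pulls the wrong arm throughout $B_A$ for at least
$$C^{-1}\min\big(T,\ \lambda\,\mathrm{Res}_{\lambda/(CM)}(A)\big)\quad\text{rounds.}$$

**Remark 2.** The voltage at a node turns out to be the fraction of time for which the model has been pessimistic there.

*Proof of (a).* Let $O_t$ be the set of nodes $z$ at which $h^t$ overestimates the worse arm by at least $\Delta(z)/4$. Let $a_t(z)$ be the $\mu$-fraction of $B_z$ on which $\pi_t$ is wrong, and put
$$N^{\rm top}_t=M+\sum_{s<t}(1-a_s),\qquad N^{\rm bad}_t=M+\sum_{s<t}a_s .$$
Each error $h^t_i-f_i$ changes by at most $\Delta(z)/50$ between $z$ and any point of $B_z$. Lemma 1 and the bounded overlap therefore give
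$$\sum_{z\in P_t}c_zN_t^{\rm top}(z)+\sum_{z\in O_t}c_zN_t^{\rm bad}(z)\le C\lambda.\tag{5}$$

Define $g_t=(1-a_t)1_{P_t}+a_t1_{O_t}$ and $G_\tau=\sum_{t\le\tau}g_t$. Nonnegative numbers satisfy $(\sum_t\alpha_t)^2\le2\sum_t\alpha_t\sum_{s\le t}\alpha_s$. Applying this to each of the two terms of $g_t$, and using $M\ge1$, we get
$$G_\tau^2\le4\sum_{t\le\tau}\big(1_{P_t}N_t^{\rm top}+1_{O_t}N_t^{\rm bad}\big).$$
So (5) yields
$$\sum_zc_zG_\tau(z)^2\le C\lambda\tau.\tag{6}$$

Let $v_t=\max_ih^t_i-(f_1+f_2)/2$, which is $2\Lambda$-Lipschitz, and let $b_t=1[v_t\le0]$. We use two facts.

- If $v_t(z)\le\Delta(z)/4$, then $z\in P_t$.
- If $v_t(z)\ge-\Delta(z)/5$ and $a_t(z)>0$, then $z\in O_t$.

The first holds because the top arm's prediction is at most $\max_ih_i^t$. For the second, the worse arm $j$ attains the maximum somewhere in $B_z$. Hence
$$h_j^t(z)\ge\max_ih_i^t(z)-\Delta(z)/50\ge f_j(z)+0.28\,\Delta(z).$$

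If $b_t$ differs across an edge $z\sim z'$, then $|v_t(z)|\le\Delta(z)/10$, and the two facts give $g_t(z)=1$. Considering also the cases $b_t(z)=1$ and $b_t(z)=0$ separately, we obtain
$$|b_t(z)-b_t(z')|\le g_t(z),\qquad|a_t-b_t|\le g_t,\qquad a_t\le1_{P_t}+a_t1_{O_t}.\tag{7}$$

The claim is trivial for $t=1$. Let $t=\tau+1\ge2$ and $\phi=\tau^{-1}\sum_{s\le\tau}b_s$. By (6), (7) and the degree bound, $\mathcal D(\phi)\le C\lambda/\tau$. By (5), $c(P_s)\le C\lambda/M$ for all $s$. Since $b_s\le1_{P_s}$, it follows that $\sum_zc_z\phi_z\le C\lambda/M$.

Let $E=\{z\in P_t:\phi_z<1/2\}$. On $E$, (7) gives $N_t^{\rm top}\ge\tau/2-G_\tau$. So each node of $E$ has $N_t^{\rm top}\ge\tau/4$ or $G_\tau\ge\tau/4$. By (5) and (6), $c(E)\le C\lambda/\tau$.

Now put
$$\psi=\max\big(1_E,\ \min(1,(4\phi-1)^+)\big).$$
It equals $1$ on $P_t$. It vanishes outside $P_t\cup\{\phi>1/4\}$, a set of weight $c$ at most $C\lambda/M$. Its energy is
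$$\mathcal D(\psi)\le\mathcal D(1_E)+16\,\mathcal D(\phi)\le Cc(E)+C\lambda/\tau\le C\lambda/\tau .$$
Hence $\mathrm{Res}_{C\lambda/M}(A)\ge\tau/(C\lambda)$ for every $A\subseteq P_t$. ∎

*Proof of (b).* Let $\eta=\lambda/(CM)$. We may assume that $A\neq\emptyset$ and $\mathrm{Res}_\eta(A)>0$. Choose an admissible $\phi$ with $\mathcal D(\phi)\le2\max(1/\mathrm{Res}_\eta(A),\lambda/T)$, and set
$$V_\theta=f^*-u_{\{\phi>\theta\}}=\min\big(f^*,\ \min_if_i+100\Lambda\operatorname{dist}(\cdot,B_{\{\phi>\theta\}})\big).$$
This is a $101\Lambda$-sweep. By Lemma 4(iii), its size is at most $\lambda/(256M)$ when the constant in $\eta$ is large enough.

On $B_z$, we have $V_\theta=\min_if_i$ if $\theta<\phi_z$. We have $V_\theta=f^*$ there if $\theta\ge\phi_{z'}$ for $z'=z$ and for every neighbor $z'$. In all cases $\delta_\theta\le\Delta(z)$. Thus, on $B_z$,
$$\int_0^1\delta_\theta\,d\theta\le\Delta(z)\max_{z'\sim z}|\phi_{z'}-\phi_z|.$$
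Since $\delta_\theta=0$ where $\Delta=0$, squaring and summing gives $\mathcal E\le\mathcal D(\phi)$.

Apply Lemmas 3 and 2. On $B_A$, the scheduled models predict the worse arm exactly and underestimate the top arm by $2\Delta$. ∎

Regret also arises when the worse arm is overrated. That error corrects itself, but it can recur on one group of cells after another. The two effects are measured by
$$\Phi^-(\eta)=\sup_{A\subseteq Z}\ w(A)\min\big(T,\lambda\,\mathrm{Res}_\eta(A)\big),$$
$$\Phi^+=\sup\Big\{n\,w(U):\ 0<n\le T,\ \ U\subseteq\{z:c_z\le\lambda/n\},\ \ c(U)\le\lambda T/n^2\Big\}.$$
Let $\Phi(\eta)=Mw(Z)+\Phi^-(\eta)+\Phi^+$.

**Theorem 3** (Regret at All Scales). Under Assumptions 1–4,
$$\mathfrak R(\Lambda)\le C\ell\,\Phi\Big(\frac{C\lambda}M\Big),\qquad\mathfrak R(303\Lambda)\ge\frac1C\,\Phi\Big(\frac\lambda{CM}\Big).$$

**Remark 3.** Cauchy–Schwarz gives $\Phi^+\le C\sqrt{\lambda T}$. The term $\Phi^-(\eta)$ is $O(\sqrt{\lambda T})$ uniformly in $T/\lambda$ exactly when $\sup_Aw(A)^2\,\mathrm{Res}_\eta(A)<\infty$. This condition decides whether the greedy algorithm keeps up with the benchmark.

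*Proof.* The warm-up costs $M\int\Delta$, which is within a factor $C$ of $Mw(Z)$.

We begin with the upper bound. Put $G=\sum_{t\le T}a_t1_{O_t}$. By (7), the regret of the policies $\pi_1,\dots,\pi_T$ is at most
$$C\sum_tw(P_t)+C\sum_zw_zG(z).$$
On the event of Lemma 1, Theorem 2(a) gives $w(P_t)\le C\Phi^-(C\lambda/M)/(t-1)$ for $t\ge2$. Also $w(P_1)\le w(Z)$.

Applying (5) at the last round with $z\in O_t$ gives $c_zG(z)\le C\lambda$. From (6), $\sum_zc_zG(z)^2\le C\lambda T$. So for each power of two $m\in[1,T]$, the set $U=\{m<G\le2m\}$ is feasible for $\Phi^+$ with $n=m/C$. Hence $\sum_zw_zG(z)\le w(Z)+C\ell\Phi^+$. The failure event adds at most $Cw(Z)$.

For the lower bound, Theorem 2(b) and Lemma 4(iii) account for $\Phi^-$. It remains to treat a feasible pair $(n,U)$, and it suffices to take $U$ finite. Let $C_1\ge3$ be a large constant. If $n<C_1M$, the warm-up already costs at least $nw(U)/C$. Otherwise let $k=\lfloor n/C_1\rfloor\ge M$.

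Split $U$ into groups $U_j$ with $c(U_j)\le\lambda/n$, merging groups for as long as possible. At most one group then has $c(U_j)\le\lambda/(2n)$, so there are at most $3T/n$ groups. For each group in turn, spend $k$ rounds on the $205\Lambda$-model
$$h_i=f_i+2\big(f^*-f_i-100\Lambda\operatorname{dist}(\cdot,B_{U_j})\big)^+ .$$
This takes at most $T$ rounds. Use $f$ afterwards.

The model for $U_j$ raises the worse arm by $2u_{U_j}$ and leaves the top arm unchanged. It pulls the worse arm on all of $B_{U_j}$, and only where $u_{U_j}>0$. By Lemma 4, each $x$ has $u_{U_j}(x)>0$ for at most $C$ groups. The count $N_t$ of the worse arm is thus at most $M+Ck$, and
$$Q_t(h^t)\le Ck\,c(U_j)\le C\lambda/C_1\le\lambda/16 .$$
Lemma 2 gives regret at least $\frac k2\sum_j\int_{B_{U_j}}\Delta\ge nw(U)/C$. ∎

## 5 Exact Rates on Manifolds

**Assumption 5** (Crossing of Order $p$). $\mathcal X$ is a compact connected $d$-dimensional Riemannian manifold without boundary, with its geodesic distance. The density of $\mu$ is bounded above and below by positive constants. There are two arms, and $\Delta\asymp\operatorname{dist}(\cdot,\Sigma)^p$ for some $p\ge1$ and some nonempty closed smooth hypersurface $\Sigma$.

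**Theorem 4** (Regret Exponents). Suppose Assumptions 1–3 and 5 hold. Fix $\Lambda\ge303L$, and let $M=\lceil\beta\lambda\rceil$ for a sufficiently large constant $\beta$. Put
$$\kappa=\max\Big\{\frac{3p-2}{4p-1},\ \frac{p(d+1)-1}{2p(d+1)-1}\Big\}.$$
There is a constant $C$, independent of $T$ and $\lambda$, such that for $T\ge\lambda$,
$$C^{-1}\lambda\,(T/\lambda)^\kappa\ \le\ \mathfrak R(\Lambda)\ \le\ C\ell\,\lambda\,(T/\lambda)^\kappa .$$

**Remark 4.** Smooth rewards that cross transversally have $p=1$ and $\kappa=d/(2d+1)$. For $p=2$ and $p=3$, the exponents are $4/7$ and $7/11$ in every dimension. The benchmark $\sqrt{\lambda T}$ is met, up to a logarithm, if and only if $p\le3/2$.

**Remark 5.** A single cut predicts the wrong rate. One layer of cells at distance $a$ from $\Sigma$ has conductance of order $a^{3p}$, which would suggest the exponent $(2p-1)/(3p)$. About $a^{1-p}$ such layers lie in series, so the effective conductance is only $a^{4p-1}$.

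*Proof.* We use the network at scale $\Lambda$ for the upper bound and at scale $L$ for the lower bound. The calculation is the same for both. Write $N=T/\lambda$ and $s(x)=\operatorname{dist}(x,\Sigma)$. Since $\Delta$ vanishes on $\Sigma$, we have $r\le s/50$.

The warm-up costs $\Theta(\lambda)$, so for the lower bound we may assume $N$ is large. For small $a$, Lemma 4 shows that $Z_a=\{z:s(z)\le a\}$ satisfies
$$w(Z_a)\asymp a^{p+1},\qquad c(Z_a)\asymp a^{2p+1},\qquad\sum_{z\in Z_a}\mu(B_z)\asymp a .$$
The upper estimates hold for all $a>0$. Also $c_z\asymp s(z)^{p(d+2)}$.

*Lower bound on $\Phi^-$.* Take $\phi_z=\min(1,(2-s(z)/a)^+)$. It equals $1$ on $Z_a$. Its increments are $O(a^{p-1})$ and occur only on edges within $Z_{3a}$. So $\mathcal D(\phi)\le Ca^{4p-1}$, and $\phi$ is admissible for any fixed $\eta$ once $a$ is small. With $a=N^{-1/(4p-1)}$, we get $\Phi^-\ge\lambda N^{(3p-2)/(4p-1)}/C$.

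*Upper bound on $\Phi^-$.* Choose $s_0$ so that $\{s\le2s_0\}$ is a tubular neighborhood of $\Sigma$. Nodes whose balls meet $\{s\ge s_0\}$ have $c_z$ bounded below. For large $\beta$, every $\phi$ admissible in $\mathrm{Res}_{C\lambda/M}(A)$ therefore vanishes on them. Fix such a $\phi$, and let
$$\Gamma(x)=\max\{|\phi_z-\phi_{z'}|:\ z'\sim z,\ x\in B(z,3r(z))\},$$
with an empty maximum equal to $0$. Doubling gives $\int\Delta^2\Gamma^2\le C\mathcal D(\phi)$.

Consider a normal ray of length $2s_0$ from $\Sigma$ that meets $B_A$ at height $b$. Walk outward from that point in steps of length $r$, evaluated at the current point, until the height reaches $s_0$. Assign to each point visited a node whose ball contains it, starting with a node of $A$. Consecutive nodes are equal or adjacent, and $\phi$ falls from $1$ to $0$ along them. Throughout each step, $\Gamma$ is at least the corresponding increment. Hence
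$$1\le C\int_b^{2s_0}\frac\Gamma\Delta\,ds\le C\big(b^{1-4p}J\big)^{1/2},\qquad\text{where }J=\int_0^{2s_0}\Delta^2\Gamma^2\,ds .$$
So $b\le CJ^{1/(4p-1)}$. The integral of $\Delta$ over the part of the ray in $B_A$ is thus at most $CJ^\gamma$, where $\gamma=(p+1)/(4p-1)<1$.

On the tube, $\mu$ is comparable to a product measure. Integrating over the rays and using Jensen's inequality gives $w(A)\le C\mathcal D(\phi)^\gamma$. Thus $w(A)\le C\,\mathrm{Res}_{C\lambda/M}(A)^{-\gamma}$, and $\Phi^-\le C\lambda N^{1-\gamma}=C\lambda N^{(3p-2)/(4p-1)}$.

*The term $\Phi^+$.* Put $q=p(d+1)$. For a feasible pair $(n,U)$, define $a$ by $n=\lambda a^{-p(d+2)}$. Then $U\subseteq Z_{Ca}$. So $w(U)\le Ca^{p+1}$, and Cauchy–Schwarz also gives $w(U)\le C\sqrt{a\,c(U)}$. Therefore
$$n\,w(U)\le C\lambda\min\big(a^{1-q},\sqrt{aN}\big)\le C\lambda N^{(q-1)/(2q-1)} .$$
This order is attained by $a=N^{-1/(2q-1)}$, $U=Z_a$ and $n=\lambda a^{-p(d+2)}/C$. That pair is feasible because $p(d+2)\le2q-1$ and $\lambda T/n^2=C^2a^{2p+1}$.

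Theorem 3 completes the proof. ∎

## 6 Topological Analysis

We return to $K$ arms. The connected components studied by Guan and Jiang correspond to sweeps of zero energy.

**Assumption 6** (Top-Arm Regions). $\mathcal X$ is a compact geodesic space, $\mu$ has full support, and $\mu(\Delta=0)=0$.

Let $\eta_0=\inf_\Omega\int_\Omega\Delta^2$, where $\Omega$ ranges over the connected components of the regions $\{f_i>\max_{j\ne i}f_j\}$. These components are open and disjoint. So $\eta_0>0$ exactly when there are finitely many of them.

**Theorem 5** (Linear or Sublinear Regret). Suppose Assumptions 1–3 and 6 hold. Fix $\Lambda\ge3L$ and $\beta\ge1$. Let $M=\lceil\beta\lambda\rceil$, and let $T\to\infty$ with $\lambda=o(T/\log T)$.

(a) If $\beta\eta_0>160$, then $\mathfrak R(\Lambda)=o(T)$.

(b) If $\beta\eta_0<1/(256K)$, then $\liminf\mathfrak R(\Lambda)/T>0$.

**Remark 6.** A warm-up proportional to $\lambda$ can guarantee sublinear regret if and only if there are finitely many components.

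*Proof.* For (a), we claim that among sweeps of size at most $160/\beta$, the depth tends to $0$ uniformly as the energy tends to $0$. Given the claim, (4) shows that the regret is $o(T)$, since the sweep used there has energy at most $16\epsilon_\tau^2$.

Suppose the claim fails along a sequence of sweeps. From each, choose a member with $\int\delta_\theta\le\sqrt{\mathcal E}$. By Arzelà–Ascoli, a subsequence converges uniformly to a continuous $V\le f^*$ with
$$\int(f^*-V)>0\qquad\text{and}\qquad\int(f^*-V)^2\le160/\beta<\eta_0.$$
Full support gives $V(x)\in\{f_1(x),\dots,f_K(x)\}$ for every $x$.

Ties are null, so $V<f^*$ at some point of a component $\Omega$. On $\Omega$, the continuous function $(f^*-V)/\Delta$ takes values in $\{0\}\cup[1,\infty)$. By connectedness it is at least $1$ throughout $\Omega$. Thus $\int(f^*-V)^2\ge\eta_0$, a contradiction.

For (b), choose $\Omega$ with $\int_\Omega\Delta^2\le1/(256K\beta)\le\lambda/(128KM)$. Let $V=f^*-\Delta1_\Omega$. This equals the second largest mean reward on $\Omega$ and the largest elsewhere. The two agree on $\partial\Omega$, and every geodesic leaving $\Omega$ meets $\partial\Omega$. So $V$ is $L$-Lipschitz. The constant sweep $V_\theta=V$ has zero energy and depth $\int_\Omega\Delta>0$. Apply Theorem 1. ∎

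## 7 Infinite-Armed Bandits

Suppose the arms form a compact connected metric space $\mathcal A$, and $f:\mathcal X\times\mathcal A\to[0,1]$ is $L$-Lipschitz. Let the warm-up consist of $M\ge\lambda$ independent pulls from a fixed distribution. Put $f^*=\max_af(\cdot,a)$ and $f_*=\min_af(\cdot,a)$.

**Theorem 6** (Connected Action Spaces). For every such $f$, some version of Algorithm 1 with $3L$-Lipschitz models has expected regret at least
$$\frac T2\int\min\Big(\tfrac18\sqrt{\lambda/M},\ f^*-f_*\Big).$$

**Remark 7.** The interfaces of the earlier sections move because the attainable rewards at a context are separated by gaps. A connected action space has no such gaps.

*Proof.* Let $\epsilon=\frac18\sqrt{\lambda/M}$, $V=\max(f^*-\epsilon,f_*)$ and $h=V-|f-V|$. By connectedness, each context $x$ has an action with $f(x,a)=V(x)$. These actions are exactly the maximizers of $h(x,\cdot)$, and $h=f$ at them.

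Everywhere $|h-f|\le2\epsilon$. If $h$ is used in every round, the expected sum of $(h-f)^2$ over the data is therefore at most $4M\epsilon^2=\lambda/16$. The proof of Lemma 2 applies with this sum in place of $Q_t(h^t)$. Each scheduled round costs $\int(f^*-V)$. ∎

## 8 Related Works

Nonparametric contextual bandits are usually solved by exploring locally. Perchet and Rigollet (2013) use adaptive binning. Reeve, Mellor, and Brown (2018) use nearest neighbors with a context-dependent bonus, and Hu, Kallus, and Mao (2022) use local polynomials. We take our question from Guan and Jiang (2018), but we do not use their regret bounds or analyze their nearest-neighbor estimator.

Greedy algorithms are known to succeed for linear models with diverse or perturbed contexts (Kannan et al. 2018; Bastani, Bayati, and Khosravi 2021; Raghavan et al. 2023; Kim and Oh 2024). Those arguments rely on a parametric model to extrapolate across the context space. Li et al. (2026) study exploration induced by regularization.

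The closest work is Slivkins, Xu, and Zuo (2025). For finite sets of contexts, arms and models, they show that the greedy algorithm can fail exactly when there is a *decoy*: a wrong model that predicts its own policy's rewards correctly. They find failure on almost all of their discretized Lipschitz instances. Our sweeps of zero energy correspond to decoys. Their result treats a given class and exact minimization, with bounds that depend on the number of contexts and a pointwise separation between models. Ours takes the worst case over classes and determines the rate without such a separation. Allowing any nearly best fit is similar in spirit to the myopic agents of Banihashem et al. (2023).

Several ingredients have known sources.

- Lemma 1 is a standard argument, as in Agarwal et al. (2012).
- The harmonic sum behind (3) is the contextual potential of Xu and Zeevi (2020). We apply it at each context before integrating.
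- The construction for $\Phi^+$ extends the bad instance for confidence-based rules in Foster et al. (2018).
- Learning from a jump at a decision boundary is the idea of regression discontinuity (Thistlethwaite and Campbell 1960). Lipschitz growth of a known region appears in safe optimization (Sui et al. 2015).
- Effective resistance is treated by Doyle and Snell (1984). The condition in Remark 3 is an isocapacitary inequality in the sense of Maz'ya (2011).

To our knowledge, the sorting argument of Theorem 1, the resistance law and the resulting exponents are new.

## 9 Conclusion

In the worst case over Lipschitz model classes, greedy least squares can underrate the top arm on a set for a time proportional to the set's effective resistance. For two arms and doubling contexts, this determines the regret up to a logarithm and constant rescalings of the Lipschitz bound and the warm-up. For any number of arms, sweeps determine the regret whenever it exceeds the benchmark for exploring algorithms. Two questions remain open: the rates below that benchmark for three or more arms, and the exact rates for exact minimization over a fixed class.
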